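\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\VC}{\operatorname{VC}}
\newcommand{\R}{\mathbb{R}}

\title{On the VC dimension of deep convolutional neural networks\\ on continuous groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Vapnik--Chervonenkis (VC) dimension of ReLU group convolutional neural networks whose feature maps live on a continuous group and are never discretized. Earlier upper bounds diverge in this setting. Our main result concerns the translations of $\R^q$, $q\ge2$, combined with a finite group of rotations and reflections. Networks with $W$ weights, $L$ convolutional layers and $P$ max-pooling layers, acting on piecewise linear signals of resolution $r$, have worst-case VC dimension of order
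\[
q^{P}\,(WL\log W+W\log r).
\]
Under mild conditions on the parameters, the upper and lower bounds agree up to universal constants. Each pooling layer thus multiplies the VC dimension by the dimension of the group. For integral convolutions on a compact Lie group and unrestricted signals, we further show that the VC dimension is finite for all architectures if and only if the kernels are steerable.
\end{abstract}

\section{Introduction}

Convolutional neural networks (CNNs) owe much of their success to a built-in symmetry: shifting the input shifts every feature map. Group convolutional neural networks (GCNNs) extend this principle from translations to other groups \citep{cw16}.

Most symmetries in imaging and in the physical sciences are continuous, and many architectures are therefore defined directly on Lie groups. Some use steerable kernels \citep{spherical,wc19}, some use localized kernels \citep{bekkers,finzi}, and some use max-pooling and related operations over continuous neighborhoods \citep{smets}. A grid enters only when such a network is evaluated numerically.

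A main reason for building in symmetry is the expectation that fewer training examples will be needed \citep{bietti,elesedy}. In distribution-free classification this number is governed by the Vapnik--Chervonenkis (VC) dimension. For deep feedforward ReLU networks (DNNs) with $W$ weights and $L\le W^{0.99}$ layers, it is of order $WL\log W$ \citep{bhlm}. Bounds that are polynomial in the depth and logarithmic in the input size are known for CNNs on a pixel grid \citep{kkw,walter} and for transformers \citep{ysl}. \citet{sls} treated deep GCNNs on a group that has been replaced by $r$ of its elements. They obtained a lower bound of order $WL\log W+W\log r$ and an upper bound of order $WL\log(Wr)$.

These upper bounds count the units of the discretized network, so they diverge as the grid is refined. For the continuous group itself, the only VC result we know of is negative: \citet{ps} constructed kernels for which a GCNN with two parameters has infinite VC dimension. This leaves open when a deep GCNN on a continuous group can be learned at all, and how its sample complexity depends on the group.

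We answer the first question for the continuous version of the architecture of \citet{sls} on any compact Lie group. If the kernels are steerable, the VC dimension is finite at every depth. If a single kernel is not steerable, two parameters already give infinite VC dimension. On a connected group, localized kernels fall into the second case, so networks built from them can only be learned on restricted classes of signals.

We answer the second question for networks with finite filters and max-pooling, acting on piecewise linear signals. The group consists of the translations of $\R^q$ and finitely many rotations and reflections. With $P$ pooling layers, the worst-case VC dimension is of order $q^P(WL\log W+W\log r)$, where $r$ now measures the complexity of the input alone. Although pooling has no parameters and is used to gain invariance, it makes the sample complexity exponential in the depth. The base of the exponential is exactly the dimension of the group, and does not depend on the number of channels.

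\section{GCNNs on continuous groups}

Throughout, $\sigma(x)=\max\{x,0\}$ and logarithms are to base two. The letters $c$ and $C$ denote positive universal constants that may change from line to line.

\subsection{Group theoretic concepts}

Let $G$ be a compact Lie group with Haar probability measure $\mu$. The convolution of a bounded measurable kernel $\mathcal K$ with a signal $f$ is
\[
(\mathcal K\star f)(g)=\int_G\mathcal K(g^{-1}g')f(g')\,d\mu(g')=\int_G\mathcal K(s)f(gs)\,d\mu(s).
\]
The kernel is \emph{steerable}, or band-limited, if its translates $\mathcal K(g^{-1}\,\cdot)$ span a finite-dimensional subspace of $L^2(\mu)$. On the circle these are the trigonometric polynomials.

We use the following consequences of the Peter--Weyl theorem \citep[Chapter III]{btd}. The group $G$ can be realized as a real algebraic group of orthogonal matrices. Let $\mathcal P_t$ be the space of functions on $G$ that are polynomials of degree at most $t$ in the matrix entries, and let $\mathcal P=\bigcup_t\mathcal P_t$. Then $\mathcal P$ is dense in $L^2(\mu)$, and a kernel is steerable exactly if it agrees almost everywhere with an element of $\mathcal P$.

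We also consider the groups $G=\R^q\rtimes H$, where $H$ is a finite group of orthogonal $q\times q$ matrices and $(x,\eta)(u,\eta')=(x+\eta u,\eta\eta')$. They are Lie groups of dimension $q$.

\subsection{GCNN architecture with integral kernels}\label{sec:integral}

Let $G$ be a compact Lie group and fix bounded measurable kernels $\mathcal K_1,\dots,\mathcal K_k$. The input is a bounded measurable function $f=(h_{0,1},\dots,h_{0,m_0})\colon G\to\R^{m_0}$. Layer $\ell=1,\dots,L$ computes
\[
h_{\ell,j}=\sigma\Big(\sum_{i=1}^{m_{\ell-1}}\sum_{s=1}^k w^{(\ell)}_{ijs}\,\mathcal K_s\star h_{\ell-1,i}-b^{(\ell)}_j\Big),\qquad j=1,\dots,m_\ell,
\]
and the output is $\sum_j\int_G h_{L,j}\,d\mu$. Letting the weights and biases range over $\R$ gives a class that we denote by $\mathcal H_{\rm int}(m_0,\dots,m_L)$. This is the architecture of \citet{sls} with the sums over the discretized group replaced by integrals.

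\subsection{GCNN architecture with finite filters and max-pooling}\label{sec:pool}

Let $G=\R^q\rtimes H$. A \emph{convolutional layer} has a fixed finite nonempty filter support $S_\ell\subset G$ and maps feature maps $h_1,\dots,h_{m_{\ell-1}}$ to
\[
g\mapsto\sigma\Big(\sum_{i=1}^{m_{\ell-1}}\sum_{s\in S_\ell}w^{(\ell)}_{ijs}\,h_i(gs)-b^{(\ell)}_j\Big),\qquad j=1,\dots,m_\ell .
\]
As in \citet{cw16}, a \emph{pooling layer} replaces each feature map $h$ by
\[
g\mapsto\max_{u\in Q\times H'}h(gu),
\]
where the window consists of a fixed compact box $Q\subset\R^q$ and a fixed nonempty set $H'\subset H$. \emph{Global pooling} takes the maximum over all of $G$.

An architecture consists of $P\ge1$ blocks of one or more convolutional layers, each block followed by a pooling layer. The last pooling layer is global, which makes the network $G$-invariant. It may be followed by further convolutional layers, which act on constants and are thus fully connected layers. The output is the sum of the final constants. We write $L$ for the total number of convolutional layers and set
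\[
W=\sum_{\ell=1}^L m_\ell\big(|S_\ell|m_{\ell-1}+1\big),\qquad R=|H|\cdot|S_LS_{L-1}\cdots S_1| .
\]
So $W$ is the number of parameters and $R$ measures the receptive field of the filters. Note that $P\le L\le W/2$.

A \emph{signal of resolution $r$} is a continuous, compactly supported function $f\colon G\to\R^{m_0}$ such that all functions $f(\cdot,\eta)$ are affine on each cell of some arrangement of at most $r$ hyperplanes in $\R^q$. The hyperplanes may depend on $f$. We denote the set of these signals by $\mathcal X_r$. On such inputs the feature maps are continuous and constant outside a compact set, so all maxima are attained.

\subsection{CNNs as a specific case}

For $q=2$ and trivial $H$, Section~\ref{sec:pool} describes a CNN on the plane. An image with $n\times n$ pixels, padded with zeros and interpolated linearly on triangles, has resolution $r\le Cn$. Filters of size $3\times3$ give $R=(2L+1)^2$. Adding the rotations and reflections of the square changes $R$ by a constant factor. The difference from a CNN on a grid is that pooling inspects all points of its window.

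\section{VC dimension of GCNNs on continuous groups}

We use the same notion of complexity as \citet{sls}.

\begin{definition}[Growth function, VC dimension]
Let $\mathcal H$ be a class of real-valued functions on a set of signals. The growth function $\Pi_{\mathcal H}(m)$ is the maximum, over signals $f_1,\dots,f_m$, of the number of sets $\{i:h(f_i)>b\}$ with $h\in\mathcal H$ and $b\in\R$. The signals are shattered if all $2^m$ sets occur. The VC dimension $\VC(\mathcal H)$ is the supremum of all $m$ with $\Pi_{\mathcal H}(m)=2^m$.
\end{definition}

The first result describes which kernels give a learnable class.

\begin{theorem}[Characterization]\label{thm:char}
Let $G$ be a compact Lie group.
\begin{enumerate}
\item[(i)] If $\mathcal K_1,\dots,\mathcal K_k$ are steerable, then $\VC(\mathcal H_{\rm int}(m_0,\dots,m_L))<\infty$ for all $L$ and $m_0,\dots,m_L$.
\item[(ii)] If $\mathcal K$ is not steerable, then the class of maps $f\mapsto\int_G\sigma(\mathcal K\star f-b)\,d\mu$, $b\in\R$, has infinite VC dimension, even on inputs $f\in\mathcal P$.
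\end{enumerate}
\end{theorem}

The class in (ii) is the two-parameter class of \citet{ps}, the second parameter being the threshold. They proved the conclusion for specially constructed kernels, on general infinite compact groups. On Lie groups, Theorem~\ref{thm:char} shows that it holds for exactly the non-steerable kernels. If $G$ is connected, these include every nonzero kernel that vanishes on a nonempty open set, because elements of $\mathcal P$ are analytic.

We now turn to the networks of Section~\ref{sec:pool}, for which we can determine the rate.

\begin{theorem}[Upper bound]\label{thm:upper}
Let $q\ge2$ and let $\mathcal H$ be the class computed on $\mathcal X_r$ by any architecture from Section~\ref{sec:pool}. Then
\[
\VC(\mathcal H)\le C\,q^P\,W\big(L\log(2qWR)+\log r\big).
\]
For $q=1$, the same bound holds with $P^3$ in place of $q^P$.
\end{theorem}

A finite bound could also be derived from quantifier elimination, in the manner of \citet{gj}. Each pooling layer would then contribute one quantified point per channel and filter position, and the base of the exponential would grow with $W$ and $R$. The next theorem shows that the base $q$, and the factor next to it, cannot be improved.

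\begin{theorem}[Lower bound]\label{thm:lower}
There is a universal constant $C_0\ge 2$ with the following property. Let $q\ge2$, $P\ge1$, $L\ge16P$, $W\ge C_0q^2L$ and $r\ge C_0q^2$. For every $H$, some architecture with at most $W$ parameters, at most $L$ convolutional layers and $P$ pooling layers computes a class $\mathcal H$ on $\mathcal X_r$ with
\[
\VC(\mathcal H)\ge c\,q^P\,W\Big(L\log\frac{W}{q^2L}+\log\frac r{q^2}\Big).
\]
All its filters are supported on the identity, and all its local pooling layers use the same cubic window.
\end{theorem}

Let $\VC(\mathcal H_{W,L,P,r})$ be the largest VC dimension on $\mathcal X_r$ of an architecture with at most $W$ parameters, $L$ convolutional layers and $P$ pooling layers, and with $R\le W^{10}$. The exponent $10$ only affects the constants below.

\begin{corollary}\label{cor}
Let $q\ge2$, $L\ge16P$, $C_0q^2L\le W^{0.99}$, $|H|\le W$ and $r\ge C_0q^2$. Then
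\[
c\,q^P\big(WL\log W+W\log r\big)\le\VC(\mathcal H_{W,L,P,r})\le C\,q^P\big(WL\log W+W\log r\big).
\]
\end{corollary}

This follows from the two theorems, since $\log(2qWR)\le C\log W$, $W/(q^2L)\ge W^{0.01}$ and $\log r\le\log(r/q^2)+\log W$.

The term $WL\log W$ is the order of the VC dimension of DNNs with the same number of weights and layers. The whole bracket has the form of the lower bound of \citet{sls}. The continuous group contributes the factor $q^P$: every pooling layer doubles the VC dimension for images and triples it for volumes. For time series, where $q=1$, there is no exponential growth.

\section{Proof sketch of Theorem~\ref{thm:char}}

With steerable kernels, all pre-activations lie in one finite-dimensional space $\mathcal P_t$. The network is then a composition of polynomial maps and of one fixed nonlinear map, which applies the ReLU and projects back onto $\mathcal P_t$. The coordinates of this map are differences of volumes of semialgebraic sets. By a theorem of \citet{clr}, such volumes are definable in an o-minimal structure. That definability implies finite VC dimension for neural networks goes back to \citet{ms}; see \citet{kratsios} for a recent treatment of feedforward architectures.

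For (ii) we linearize the network. The derivative of $u\mapsto\int\sigma(u-b)\,d\mu$ in the direction $v$ is
\[
\lambda_b(v)=\int_{\{u>b\}}v\,d\mu,
\]
provided that $\mu(u=b)=0$. Linearly independent functionals can be given any prescribed signs, so the following lemma yields large shattered sets.

\begin{lemma}\label{lem:rank}
Let $\mathcal K$ be non-steerable and $E=\{\mathcal K\star f:f\in\mathcal P\}$. There is $u\in E$ such that the $\lambda_b$ with $\mu(u=b)=0$ span an infinite-dimensional space of linear functionals on $E$.
\end{lemma}

Complete proofs of this and all later statements are given in the supplementary material.

\section{Proof sketch of Theorem~\ref{thm:upper}}\label{sec:sketchupper}

As in \citet{bmm,bhlm}, we refine a partition of the parameter space until the outputs on a fixed sample are given by explicit formulas. Since there is a continuum of units, we cannot record the state of each one. We keep a finite description of each feature map instead.

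Put $U=2qWR$ and write $\theta\in\R^W$ for the parameter vector. A \emph{patch} is a pair $(D,\varphi)$, where $D\subset\R^q$ is a polyhedron given by a list of weak affine inequalities and $\varphi$ is an affine function. A list of patches \emph{represents} $F$ on $\Omega$ if
\[
F(x)=\max\{\varphi(x):(D,\varphi)\text{ is in the list and }x\in D\}\qquad\text{for all }x\in\Omega .
\]
Patches and represented functions may depend on $\theta$. A list of patches, simplices or affine functions has \emph{degree $\delta\ge1$ on} $\Theta\subset\R^W$ if all its coefficients are fixed rational functions of $\theta\in\Theta$, with numerators and denominators of degree at most $\delta$ and denominators that do not vanish on $\Theta$.

The proof cycles through three steps, in which $\Omega$ is a fixed full-dimensional box. Pooling increases the number of patches only slightly.

\begin{lemma}[Pooling]\label{lem:pool}
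Let $F$ be represented on $\Omega$ by $N$ patches of degree $\delta$ on $\Theta$, each with at most $U^2$ inequalities. Let $Q$ be a fixed, possibly rotated, box. Then $\Theta$ splits into at most $(NU^q\delta)^{CW}$ parts such that, on each part, $x\mapsto\max_{x+Q}F$ is represented on $\{x:x+Q\subset\Omega\}$ by at most $NU^{3q}$ patches of degree $U^C\delta$, each with at most $U^3$ inequalities.
\end{lemma}

Before several channels can be combined linearly, we need pieces on which all of them are affine. Cutting along all hyperplanes $\varphi=\varphi'$ would create about $N^{2q}$ pieces and lead to the base $2q$. The next lemma obtains the exponent $q$, however many channels there are.

\begin{lemma}[Overlay]\label{lem:overlay}
Let at most $U$ continuous functions be represented on $\Omega$ by a total of $N$ patches of degree $\delta$ on $\Theta$, each with at most $U^3$ inequalities. Then $\Theta$ splits into at most $(N^qU^{q^2}\delta)^{CW}$ parts such that, on each part, $\Omega$ is the union of a list of at most
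\[
U^{Cq^2}\big(N\log(2N)\big)^q
\]
simplices on which all the functions are affine. The simplices and the affine pieces have degree $U^C\delta$.
\end{lemma}

Overlays of envelopes are a classical topic of computational geometry. \citet{pachsharir} and \citet{edels} treat one piecewise linear envelope, and \citet{ass} and \citet{ks} treat overlays of curved envelopes in two and three variables. We need explicit dependence on $q$ and on $\theta$, and therefore give a full proof. It combines the argument of \citet{seidel} for the upper bound theorem with the deletion argument of \citet{ess} for the zone theorem.

The last step handles all convolutional layers of a block at once.

\begin{lemma}[Convolutional block]\label{lem:block}
Let $\Omega$ be the union of $N$ simplices on which at most $U$ given functions are affine, all of degree $\delta$ on $\Theta$. Apply to these functions, pointwise, a ReLU network of depth at most $L$ and width at most $U$ whose weights and biases are entries of $\theta$ or zero. With $B=N(U\delta)^{CqL}$, the set $\Theta$ splits into at most $WB^W$ parts such that, on each part, every output is represented on $\Omega$ by at most $B$ patches of degree $U^C\delta$, each with at most $U^2$ inequalities.
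\end{lemma}

Determining layer by layer which activation patterns occur would lose a factor $L$ in the final bound. It is enough, however, to know a small superset of the patterns that occur. We obtain one by a fingerprint argument in the style of \citet{kw}.

\begin{lemma}\label{lem:container}
Let $\mathcal A$ be a family of nonempty subsets of a finite set, and suppose that $\bigcup_{A\in\mathcal A}A^W$ contains at most $B^W$ tuples. Then there are at most $WB^W$ sets, each of size at most $B$, such that every $A\in\mathcal A$ is contained in one of them.
\end{lemma}

Each cycle raises the number of patches to roughly the power $q$. After $P$ blocks, its logarithm is of order $q^P(L\log U+\log r)$, up to a term that depends on the sample size. The logarithm of the number of parts is larger by a factor of order $W$, which gives Theorem~\ref{thm:upper}.

\section{Proof sketch of Theorem~\ref{thm:lower}}

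Let $T(y)=\operatorname{dist}(y,2\mathbb Z)$. For every integer $N\ge1$,
\begin{equation}\label{eq:saw}
T(NT(y))=T(Ny).
\end{equation}
A network that evaluates $T(N\,\cdot)$ on $[0,1]$ can read $\log N$ bits from a single weight. This is the bit extraction technique of \citet{bmm,bhlm}. A convolutional layer multiplies the attainable frequency $N$ by about its width. We show that a pooling layer raises it to the power $q$.

The idea is to use the coordinates of the pooling window to guess the intermediate values of a $q$-fold composition, and to penalize wrong guesses. Composing the tent map with itself by means of quantifiers is known from lower bounds for quantifier elimination \citep{bd}.

\begin{lemma}\label{lem:compose}
For $x\in\R^q$ put $t_j=T(x_j)$, $s_j=T(Nx_j)$ and
\[
\Phi_1(x)=s_q-\sum_{j=1}^{q-1}N^{q-j}\,|t_{j+1}-s_j| .
\]
Then $\Phi_1(x)\le T(N^qx_1)$, with equality if $t_{j+1}=s_j$ for all $j<q$. Moreover,
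\[
\max_{u\in x+[0,2]^q}\big(\Phi_1(u)+N^qu_1\big)=T(N^qx_1)+N^q(x_1+2).
\]
\end{lemma}

Applying the lemma to all cyclic shifts of the coordinates reproduces the starting position with $N^q$ in place of $N$. The input and the first block provide an initial frequency $N_0$ with $\log N_0$ of order $L\log W+\log r$. After $P$ pooling layers, the network reads $q^P\log N_0$ bits from each of $cW$ weights.

\section{Conclusion}

The divergence of the known bounds under grid refinement does not decide whether a GCNN on a continuous group can be learned. With integral kernels and unrestricted signals, the VC dimension is finite exactly for steerable kernels. With finite filters, max-pooling and piecewise linear signals, it is of order $q^P(WL\log W+W\log r)$. For the same number of weights and layers, an invariant network can therefore need exponentially more samples than a DNN.

The lower bound uses weights of doubly exponential size in $P$ and feature maps that oscillate at a correspondingly fine scale, which is why it does not conflict with the polynomial bounds on a fixed grid. Two quantitative questions remain open. Theorem~\ref{thm:char}(i) gives no explicit bound. Also, Theorem~\ref{thm:upper} relies on piecewise linearity and does not cover pooling over a continuum of rotations.

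\appendix
\section{Supplementary material}

\subsection{Proof of Theorem~\ref{thm:char}}

For (i) we use three known results.
\begin{enumerate}
\item[(a)] Let $Y\subset\R^a\times\R^b$ be semialgebraic, with bounded fibers $Y_y$, $y\in\R^a$, of dimension at most $d$. Then the $d$-dimensional volume of $Y_y$ is a polynomial in globally subanalytic functions of $y$ and their logarithms. In particular it is definable in $\R_{\rm an,exp}$ \citep{clr}.
\item[(b)] The structure $\R_{\rm an,exp}$ is o-minimal \citep{dmm}.
\item[(c)] A family of sets that is definable in an o-minimal structure has finite VC dimension \citep{laskowski}.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:char}(i)]
Choose $t$ with $\mathcal K_1,\dots,\mathcal K_k\in\mathcal P_t$ and an orthonormal basis $e_1=1,e_2,\dots,e_n$ of $\mathcal P_t$. Write $\widehat h=(\int he_a\,d\mu)_{a\le n}$. Since $g^{-1}=g^\top$, the function $\mathcal K_s(g^{-1}g')$ is a linear combination of the products $e_a(g)e_{a'}(g')$. Hence $\mathcal K_s\star h$ lies in $\mathcal P_t$, and its coefficients are linear in $\widehat h$. It follows that $\widehat h_{\ell,j}=\Psi(y)$, where $y$ is a polynomial in the parameters and the vectors $\widehat h_{\ell-1,i}$, and
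\[
\Psi(y)_a=\int_G\sigma\Big(\sum_{a'}y_{a'}e_{a'}(g)\Big)e_a(g)\,d\mu(g).
\]
The output is the sum of the first coordinates of the vectors $\widehat h_{L,j}$.

Translations by elements of $G$ are Euclidean isometries of the space of matrices. Thus $\mu$ is a multiple of the volume measure of the submanifold $G$. If $\psi_y$ denotes the integrand above, then $\Psi(y)_a$ is a constant times the difference of the $(\dim G+1)$-dimensional volumes of the two sets $\{(g,z)\in G\times\R:0\le z\le\pm\psi_y(g)\}$. These form semialgebraic families, so $\Psi$ is definable by (a). Definable maps include polynomials and are closed under composition. The output is therefore a definable function of the parameters and of $\widehat h_{0,1},\dots,\widehat h_{0,m_0}$. The claim follows from (b) and (c).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rank}]
The operator $f\mapsto\mathcal K\star f$ is bounded from $L^2(\mu)$ to the continuous functions and maps $\mathcal P$ into itself. If $E$ were finite-dimensional, the operator would have finite rank by density. Its null space is orthogonal to all translates of $\mathcal K$, so $\mathcal K$ would be steerable. Thus $E$ is an infinite-dimensional subspace of $\mathcal P$.

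By Hilbert's basis theorem, finitely many of the polynomial equations $v(g)=v(g')$, $v\in E$, imply all the others on $G\times G$. Let them belong to $u_1,\dots,u_d\in E$. As $G$ is compact, every $v\in E$ is a continuous function of $(u_1,\dots,u_d)$, and so a uniform limit of polynomials in $u_1,\dots,u_d$.

For a function $\psi$ on $G$, let $[\psi]$ be the functional $v\mapsto\int\psi v\,d\mu$ on $E$. Let $V_j$ be the finite-dimensional space of all $[\psi]$ with $\psi$ a polynomial of degree at most $j$ in $u_1,\dots,u_d$. An element of $E$ that is annihilated by all $V_j$ is orthogonal to itself and vanishes. Hence $\bigcup_jV_j$ is infinite-dimensional, and the set $J=\{j\ge1:V_j\ne V_{j-1}\}$ is infinite.

Put $E_0=\operatorname{span}\{u_1,\dots,u_d\}$. Every homogeneous polynomial of degree $j$ is a linear combination of $j$-th powers of linear forms. So for $j\in J$, the set $\{u\in E_0:[u^j]\in V_{j-1}\}$ is a proper algebraic subset of $E_0$. Choose $u\in E_0$ outside these countably many null sets. Then the functionals $[u^j]$, $j\in J$, are linearly independent.

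Suppose that the $\lambda_b$ with $\mu(u=b)=0$ span a finite-dimensional space. Their common null space $E'$ then has finite codimension in $E$. Only countably many $b$ are excluded, so for $v\in E'$ and $a<\min u$, Fubini's theorem gives
\[
\int u^jv\,d\mu=a^j\lambda_a(v)+\int_a^{\max u}jb^{j-1}\lambda_b(v)\,db=0 .
\]
All $[u^j]$ thus factor through the finite-dimensional space $E/E'$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}(ii)]
Fix $m$ and take $u$ from Lemma~\ref{lem:rank}. Choose levels $b_I$, indexed by the sets $I\subset\{1,\dots,m\}$, such that $\mu(u=b_I)=0$ and the $\lambda_{b_I}$ are linearly independent. There are $v_1,\dots,v_m\in E$ with $\lambda_{b_I}(v_i)=1$ for $i\in I$ and $\lambda_{b_I}(v_i)=-1$ otherwise. By dominated convergence,
\[
\int\sigma(u+\varepsilon v_i-b_I)\,d\mu=\int\sigma(u-b_I)\,d\mu+\varepsilon\lambda_{b_I}(v_i)+o(\varepsilon).
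\]
Fix a small $\varepsilon>0$ and choose $f_i\in\mathcal P$ with $\mathcal K\star f_i=u+\varepsilon v_i$. With bias $b_I$, the output on $f_i$ exceeds the threshold $\int\sigma(u-b_I)\,d\mu$ exactly if $i\in I$. So $f_1,\dots,f_m$ are shattered.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

We use the following form of Warren's theorem \citep{warren,gj}. It follows from the version for polynomials by multiplying each numerator with its denominator.

\begin{lemma}\label{lem:warren}
Consider $n$ rational functions of degree at most $\delta$ in $k$ variables. At the points where all of them are defined, they take at most $(Cn\delta)^k$ sign vectors in $\{-1,0,1\}^n$.
\end{lemma}

To \emph{test} a list of rational functions of $\theta$ means to split $\Theta$ according to their signs.

We also need a standard way to cover a $q$-dimensional polytope by simplices. A \emph{flag} is a chain of faces $F_0\subset\dots\subset F_q$ with $\dim F_j=j$. Choose a vertex $v(F)$ in every face $F$. Then the \emph{flag simplices} $\operatorname{conv}\{v(F_0),\dots,v(F_q)\}$ cover the polytope. This follows by induction on the dimension, since each face $F$ is the union of the cones from $v(F)$ over its facets. Degenerate simplices can be dropped, because the others form a closed and dense subset.

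\begin{proof}[Proof of Lemma~\ref{lem:pool}]
The value $\max_{x+Q}F$ is the maximum, over the patches $(D,\varphi)$, of the maximum of $\varphi$ on $D\cap(x+Q)$. If this polytope is nonempty, the latter maximum is attained at a vertex. The polytope is given by at most $U^2+2q\le U^3$ inequalities, whose normals do not depend on $x$.

For every patch and every choice of $q$ of these inequalities, test the determinant of their normals. If it is nonzero, turning the chosen inequalities into equations gives a unique point $u(x)$, which is affine in $x$. Form the patch with domain $\{x:u(x)\in D\cap(x+Q)\}$ and function $\varphi(u(x))$. These at most $NU^{3q}$ patches represent the pooled function. Cramer's rule bounds their degree, and Lemma~\ref{lem:warren} bounds the number of parts.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:overlay}]
Give each patch $(D_i,\varphi_i)$ a \emph{color} according to the function it represents. In Steps 1 to 3, $\theta$ is fixed.

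\medskip\noindent\emph{Step 1: General position.}
Write each inequality of each patch as $\psi\ge0$. Number all functions $\psi$ and $\varphi_i$ consecutively and add $\varepsilon^\nu$ to the $\nu$-th one, where $\varepsilon>0$. The zero set of a perturbed $\psi$ is called a \emph{wall}.

Consider systems of distinct equations, each of which defines a wall, defines a facet of $\Omega$, or has the form $\varphi_i=\varphi_{i'}$, where the pairs $\{i,i'\}$ form a forest. For all small $\varepsilon$,
\begin{equation}\label{eq:gp}
\text{every solvable system of this kind has linearly independent normals.}
\end{equation}
Indeed, suppose that a system with a linear relation among its normals is solvable for infinitely many $\varepsilon$. The same relation then holds for the constant terms, identically in $\varepsilon$. The perturbations of the walls and of the differences along a forest are linearly independent polynomials in $\varepsilon$ without constant term. So the relation involves only facets of $\Omega$. But facets of a box that have a common point have independent normals.

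\medskip\noindent\emph{Step 2: Counting vertices.}
Fix a small $\varepsilon$. An \emph{instance} of dimension $d$ is a pair $(I,A)$, where $I$ is a set of patches and $A$ is a nonempty intersection of $q-d$ walls of patches outside $I$. For $d=q$ we take $A=\R^q$.

A \emph{cell} $\Delta$ is a nonempty set obtained from $\Omega\cap A$ by imposing either $\psi\ge0$ or $\psi\le0$ for each inequality of each patch in $I$. A patch is \emph{active} on $\Delta$ if $\psi\ge0$ was imposed for all its inequalities. A \emph{region} of $\Delta$ is a nonempty set obtained by choosing one active patch of each color that has one, and requiring its function to be maximal among the active patches of that color. By \eqref{eq:gp}, cells and regions are simple $d$-dimensional polytopes.

A \emph{constraint} is a facet of $\Omega$, a patch in $I$, or a wall of such a patch. A facet or wall is \emph{tight} at $x\in\Delta$ if it contains $x$. A patch is tight at $x\in\Delta$ if it is active and maximal at $x$ among the active patches of its color. Over all instances of dimension $d$ with at most $n$ patches, let
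\begin{itemize}
\item $V_d(n)$ be the largest number of pairs $(\Delta,v)$ in which $v$ is a vertex of a region of $\Delta$;
\item $E_d(n)$ be the largest number of pairs $(\Delta,\tau)$ in which $\tau$ is a set of $d$ constraints that are tight at a common point of $\Delta$.
\end{itemize}
We claim that, for $d\ge1$,
\begin{align}
V_d(n)&\le U^{Cq}E_d(n),\label{eq:VE}\\
(n-d)E_d(n)&\le nE_d(n-1)+nU^{Cq}V_{d-1}(n)\qquad\text{if }n>d.\label{eq:EV}
\end{align}

To prove \eqref{eq:VE}, take a pair $(\Delta,v)$. Let $S$ be the set of colors with at least two tight patches at $v$, and let $k=|S|$. By \eqref{eq:gp}, $k\le d$. Consider the polyhedron
\[
\big\{(x,y)\in\Delta\times\R^S:\ y_j\ge\varphi_i(x)\text{ for all active patches $i$ of color }j\in S\big\}.
\]
Its lowest point above $v$ is a vertex at which exactly $d+k$ inequalities are equalities, and these are independent. So $d+k\ge2k$ edges leave this vertex. Fix a linear functional, depending only on $(\Delta,S)$, that is not constant on any edge of the polyhedron. It increases along $k$ of the edges leaving the vertex, or it decreases along $k$ of them. These $k$ edges span a face defined by a set $\tau$ of $d$ constraints, and the vertex is the unique minimizer or maximizer of the functional on that face. Hence $v$ is determined by $(\Delta,\tau)$, by $S$ and by one sign. There are at most $(U+1)^q$ choices of $S$, which proves \eqref{eq:VE}.

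To prove \eqref{eq:EV}, we may assume that $|I|=n$. Delete a patch $i$ and its walls. Each pair $(\Delta,\tau)$ in which $\tau$ contains neither $i$ nor a wall of $i$ gives a pair $(\Delta',\tau)$ of the instance $(I\setminus\{i\},A)$, with $\Delta'\supset\Delta$. Let $X$ be the set of points of $\Delta'$ at which $\tau$ is tight in this smaller instance. The set $X$ is convex, and it meets every $\Delta$ that gives rise to $(\Delta',\tau)$. If $X$ misses all walls of $i$, there is therefore at most one such $\Delta$.

Otherwise there are at most $(U^3+1)^q$ such cells, and $X$ meets a wall $h$ of $i$. Then $\Delta'\cap h$ is a cell of the instance $(I\setminus\{i\},A\cap h)$ of dimension $d-1$. It has the same active patches as $\Delta'$, and it determines $\Delta'$. In one of its regions, the points at which $\tau$ is tight form a nonempty face, so $\tau$ is tight at a vertex. At most $q+U$ constraints are tight at any vertex. Hence at most $U^3(q+U)^qV_{d-1}(n)$ pairs $(\Delta',\tau)$ are of this second kind.

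Altogether, at most $E_d(n-1)+U^{Cq}V_{d-1}(n)$ pairs $(\Delta,\tau)$ do not involve $i$. Each $\tau$ involves at most $d$ patches, so summing over $i$ gives \eqref{eq:EV}.

Dividing \eqref{eq:EV} by $n\binom{n-1}d=(n-d)\binom nd$ and using $\binom{n-1}d\ge(n/2q)^d$, we obtain
\[
\frac{E_d(n)}{\binom nd}\le\frac{E_d(n-1)}{\binom{n-1}d}+U^{Cq}\,\frac{V_{d-1}(n)}{n^d}.
\]
Moreover $V_0(n)\le1$, and counting all cells and all sets of $d$ constraints gives $E_d(d)\le U^{Cq}$. Since $\sum_{j\le n}1/j\le\log(2n)$, induction on $d$ together with \eqref{eq:VE} yields
\begin{equation}\label{eq:V}
V_d(n)\le U^{Cqd}\big(n\log(2n)\big)^d .
\end{equation}

\medskip\noindent\emph{Step 3: The simplices.}
Take the instance with all $N$ patches and $A=\R^q$. If $n_j$ patches of color $j$ are tight at a vertex $v$ in $\Delta$, then $\sum_j(n_j-1)\le q$. So $v$ lies in at most $\prod_jn_j\le2^q$ regions of $\Delta$, and in each of them it starts $q!$ flags. By \eqref{eq:V}, the flag simplices of all regions form a cover of $\Omega$ of the required size.

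Each vertex solves $q$ equations whose normals are independent and do not depend on $\varepsilon$. The combinatorial structure of the regions is the same for all small $\varepsilon$, as Step 4 shows. Hence the simplices converge as $\varepsilon\to0$. Their limits still have union $\Omega$, and we keep the nondegenerate ones.

Let $x$ be an interior point of such a limit, and let $i$ be the patch of a given color that was chosen in the corresponding region. For all small $\varepsilon$, the point $x$ lies in this region. So it satisfies the perturbed inequalities of $i$, and thus $x\in D_i$. If $x\in D_{i'}$ for a patch $i'$ of the same color, then $x$ satisfies the perturbed inequalities of $i'$ strictly. So $i'$ is active, and in the limit $\varphi_i(x)\ge\varphi_{i'}(x)$. The function of this color therefore equals $\varphi_i$ in the interior of the simplex, and by continuity on all of it.

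\medskip\noindent\emph{Step 4: Dependence on $\theta$.}
List the perturbed functions $\psi$, the perturbed differences $\varphi_i-\varphi_{i'}$ and the functions defining the facets of $\Omega$. The $q\times q$ determinants of their normals tell which $q$ of them define a point. Together with the $(q+1)\times(q+1)$ determinants of their coefficients, they give the sign of every listed function at that point. The signs of these determinants thus determine all regions, their vertices and their faces. They also determine the flag simplices, if we let $v(F)$ be the first vertex of $F$ in a fixed ordering of the $q$-tuples of listed functions.

Each determinant is a polynomial in $\varepsilon$, and for small $\varepsilon$ its sign is that of its lowest nonzero coefficient. Test all these coefficients. There are at most $(UN)^{Cq}$ of them, each of degree $U^C\delta$. On each resulting part, the vertices of the limit simplices are fixed rational functions of degree $U^C\delta$. Next, test the determinants that tell which simplices are degenerate. The remaining simplices are described by their barycentric coordinates, again of degree $U^C\delta$. Lemma~\ref{lem:warren}, applied to both rounds of tests, bounds the number of parts.
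\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:container}]
For a tuple $J$ of length at most $W$, let $Z(J)$ be the number of tuples in $\bigcup_AA^W$ that begin with $J$. If $J$ has length less than $W$ and $Z(J)\ge1$, define
\[
\mathcal C(J)=\{y:Z(J,y)\ge Z(J)/B\}.
\]
There are at most $WB^W$ such tuples $J$. Since $\sum_yZ(J,y)=Z(J)$, we have $|\mathcal C(J)|\le B$.

Given $A\in\mathcal A$, start from the empty tuple. As long as $A\not\subset\mathcal C(J)$, append an element of $A\setminus\mathcal C(J)$ to $J$. Each step divides $Z(J)$ by more than $B$, while $Z(J)\ge1$ because $J$ consists of elements of $A$. Initially $Z\le B^W$, so the process stops after fewer than $W$ steps, with $A\subset\mathcal C(J)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
A \emph{pattern} $\pi$ declares each unit to be on or off. It is attained at $x$ if exactly the units declared on have positive pre-activation at $x$. For a simplex $\Sigma$ and any pattern $\pi$, replace each ReLU by the identity or by zero according to $\pi$. On $\Sigma$, all pre-activations then become affine functions of degree $U^C\delta$. Let $D_{\Sigma,\pi}$ be the set of $x\in\Sigma$ at which these functions are nonnegative for the units that are on and nonpositive for the others. It is given by at most $q+1+LU\le U^2$ inequalities.

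By induction over the layers, the modified network agrees with the true network on $D_{\Sigma,\pi}$. Let $A(\theta)$ be the set of pairs $(\Sigma,\pi)$ such that $\pi$ is attained somewhere on $\Sigma$, with simplices identified by their position in the list. The sets $D_{\Sigma,\pi}$ of these pairs cover $\Omega$. So every superset of $A(\theta)$ yields a representation of each output, with one patch per pair.

We now count the tuples in $\bigcup_{\theta\in\Theta}A(\theta)^W$. There are $N^W$ choices of simplices $\Sigma_1,\dots,\Sigma_W$. Given these, the patterns are determined by a point $(\theta,x_1,\dots,x_W)\in\R^{W(q+1)}$ with $x_i\in\Sigma_i$. Once the patterns of the earlier layers are fixed, the pre-activations of a layer are at most $WU$ rational functions of this point, of degree $U^C\delta$. Applying Lemma~\ref{lem:warren} to each layer bounds the number of tuples by
\[
N^W\big(U^C\delta\big)^{W(q+1)L}\le B^W .
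\]
Apply Lemma~\ref{lem:container}, and split $\Theta$ according to the first of the resulting sets that contains $A(\theta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $q\ge2$. Fix $f_1,\dots,f_m\in\mathcal X_r$ and put $\Lambda=L\log U+\log(mr)$.

\medskip\noindent\emph{Reduction to one signal.}
We regard each feature map as $|H|$ functions on $\R^q$, which we call channels. Before the global pooling, the value of a channel at $x$ depends only on the input within a fixed distance of $x$. Translate the $f_i$ far apart and add them. This gives a signal $f\in\mathcal X_{mr}$ and boxes $Q_1,\dots,Q_m$, independent of $\theta$, such that global pooling for $f_i$ equals the maximum over $Q_i\times H$ for $f$.

Choose a box $\Omega_P$ that contains all $Q_i$. Then choose boxes $\Omega_{P-1},\dots,\Omega_1$ so large that evaluating block $p+1$ on $\Omega_{p+1}$ only uses values of block $p$ on $\Omega_p$. By the definition of $R$, the output channels of a block are obtained by applying a network as in Lemma~\ref{lem:block} to at most $U$ translates of its input channels.

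\medskip\noindent\emph{The first block.}
The translates of the channels of $f$ are affine on the cells of an arrangement of $n\le mrU+2q$ hyperplanes, which include the facets of $\Omega_1$. For a flag $F_0\subset\dots\subset F_q$ of a cell, record for each $j\ge1$ a hyperplane that contains $F_{j-1}$ but not $F_j$, and the side on which $F_j$ lies. These data determine $F_0,F_1,\dots,F_q$ in turn. So $\Omega_1$ is the union of at most $(2n)^q$ simplices, independent of $\theta$, on which the translates are affine. Apply Lemma~\ref{lem:block}.

We write $2^{a_p}$, with $a_p\ge1$, for our bound on the total number of patches representing the outputs of block $p$ on $\Omega_p$. We have shown that $a_1\le Cq\Lambda$, with at most $2^{CWq\Lambda}$ parts and degree $U^C$.

\medskip\noindent\emph{The later blocks.}
To pass from block $p$ to block $p+1$, apply Lemma~\ref{lem:pool} to every channel and every rotated window, carrying out all its tests in a single round. A maximum over $H'$ is represented by the union of the corresponding lists. The translates needed for block $p+1$ are then represented by $N\le2^{a_p}U^{3q+1}$ patches. Now apply Lemmas~\ref{lem:overlay} and~\ref{lem:block}. By induction, the degree after block $p$ is at most $U^{Cp}$, and
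\begin{equation}\label{eq:rec}
a_{p+1}\le qa_p+q\log a_p+Cpq^2\Lambda .
\end{equation}
The logarithm of the number of parts grows by at most $CW(qa_p+pq^2\Lambda)$.

Using $\log a_p\le a_p$ in \eqref{eq:rec} first gives $a_p\le C(2q)^p\Lambda$, and hence $\log a_p\le Cp\Lambda$. Inserting this into \eqref{eq:rec} gives $a_{p+1}\le qa_p+Cpq^2\Lambda$. Therefore
\[
\frac{a_p}{q^p}\le\frac{a_1}q+C\Lambda\sum_{j\ge1}jq^{1-j}\le C\Lambda .
\]
Summing a geometric series, there are at most $2^{CWq^P\Lambda}$ parts after block $P$.

\medskip\noindent\emph{Global pooling and the last layers.}
The maximum of a channel over $Q_i$ is the value of some patch $(D,\varphi)$ at a vertex of $D\cap Q_i$. There are at most $m2^{a_P}U^{3q}$ candidate vertices in total. Test which of them exist. Then test which are feasible, and test the pairwise differences of their values. This multiplies the number of parts by at most $2^{CWq^P\Lambda}$. On each part, all globally pooled values are now fixed rational functions of degree $U^{CP}$.

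Finally, test the at most $mU$ pre-activations of each remaining layer in turn, and then the $m$ differences between output and threshold. These are at most $L+1$ rounds of tests in at most $W+1$ variables, of degree $U^{CP}$. Since $P\le q^P$, we conclude that
\[
\log\Pi_{\mathcal H}(m)\le CWq^P(L\log U+\log r)+CW(q^P+L)\log m .
\]

\medskip\noindent\emph{Solving for $m$.}
Write the right side as $\alpha+\beta\log m$. If $m$ signals are shattered, then $m\le\alpha+\beta\log m$. As $\log m\le\log(2\beta)+m/(2\beta)$, this gives $m\le2\alpha+2\beta\log(2\beta)$. Here $\log(2\beta)\le CP\log U$, and $P(q^P+L)\le2q^PL$ because $P\le L$ and $P\le q^P$. Hence $m\le CWq^P(L\log U+\log r)$.

For $q=1$, the same argument gives $a_p\le Cp^2\Lambda$ and at most $2^{CWP^3\Lambda}$ parts after the global pooling. We may then take $\alpha=CWP^3(L\log U+\log r)$ and $\beta=CW(P^3+L)$. Since $\log(2\beta)\le C\log U$, the stated bound follows.
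\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}[Proof of Lemma~\ref{lem:compose}]
The function $T$ is $1$-Lipschitz. By \eqref{eq:saw}, for $1\le j<q$,
\[
T(N^{q-j}x_{j+1})-T(N^{q-j+1}x_j)=T(N^{q-j}t_{j+1})-T(N^{q-j}s_j)\le N^{q-j}|t_{j+1}-s_j|,
\]
with equality if $t_{j+1}=s_j$. The left sides sum to $s_q-T(N^qx_1)$, which proves the first claim.

Since $T$ maps every closed interval of length two onto $[0,1]$, for any $u_1$ we can choose $u_2,\dots,u_q$ in the window, one after the other, so that equality holds. The function $T(N^qu_1)+N^qu_1$ is nondecreasing, so its maximum is attained at $u_1=x_1+2$. The second claim follows because $T$ has period two.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $J,n\ge1$ and $w\ge2$ be integers to be chosen later, and put
\[
X=2^{P+2},\qquad N_0=nw^{\lfloor L/2\rfloor},\qquad N_*=N_0^{\,q^P},\qquad K=\lceil\log N_*\rceil .
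\]
We shatter $J^2K$ signals $f_{a,b,i}$, where $a,b\in\{1,\dots,J\}$ and $i\in\{0,\dots,K-1\}$. For any table of numbers $\vartheta_{ab}\in[0,1]$, we construct a network of one fixed architecture with output
\begin{equation}\label{eq:goal}
f_{a,b,i}\longmapsto T(2^i\vartheta_{ab}).
\end{equation}
This suffices. The map $T(2\,\cdot)$ sends each of $(0,\frac12)$ and $(\frac12,1)$ onto $(0,1)$. So $\vartheta_{ab}$ can be chosen such that its iterates $T(2^i\vartheta_{ab})$, $i<K$, lie on prescribed sides of the threshold $\frac12$.

All filters are supported on the identity, and all local windows are $[0,2]^q\times\{\mathrm{id}\}$. The copies $\R^q\times\{\eta\}$ therefore do not interact before the global pooling. We let the signals vanish for $\eta\ne\mathrm{id}$ and describe them on the remaining copy of $\R^q$.

\medskip\noindent\emph{The signals.}
Put $\xi_i=2^i/N_*\le1$. The signal $f_{a,b,i}$ has $2q+4$ channels. On $[0,X]^q$, the first $2q+3$ of them equal
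\[
x_j/X,\quad T(nx_j/X)\quad(j=1,\dots,q),\qquad a/J,\qquad b/J,\qquad\xi_i .
\]
Each of these functions $\varphi$ depends on at most one coordinate, takes values in $[0,1]$ and has at most $n$ affine pieces. Extend its outer pieces affinely, and define the channel on $\R^q$ as $\sigma(\min\{\varphi,\lambda\})$, where $\lambda(x)=1+\min_j\min\{x_j,X-x_j\}$. The last channel is the mask
\[
\chi(x)=\sigma\Big(\min\big\{1,\ \min_j(x_j-2P),\ \min_j(2P+3-x_j)\big\}\Big).
\]
The signal is continuous, compactly supported and has resolution at most $Cq^2n$.

Call a function \emph{available} on a set if it agrees there with an affine combination of the current channels, with the same coefficients for all our signals. All channels are bounded, so one unit with a suitable bias keeps a function available through a convolutional layer. We do this without further mention for the functions needed later. The mask is passed through every convolutional layer unchanged.

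\medskip\noindent\emph{Reading the table.}
The first layer makes all $|a-a'|$ and $|b-b'|$ with $a',b'\in\{1,\dots,J\}$ available on $[0,X]^q$. The second computes $\sigma(\xi_i-|a-a'|)$, which is $\xi_i$ if $a'=a$ and zero otherwise. The third makes
\[
z=\sum_{b'}\sigma\Big(\sum_{a'}\vartheta_{a'b'}\,\sigma(\xi_i-|a-a'|)-|b-b'|\Big)=\xi_i\vartheta_{ab}\in[0,1]
\]
available. These layers have width at most $C(J+q)$.

\medskip\noindent\emph{The initial frequency.}
For $y\in[0,1]$ and every integer $v\ge1$,
\[
T(vy)=\sigma(vy)+2\sum_{j=1}^{v-1}(-1)^j\sigma(vy-j).
\]
By \eqref{eq:saw}, $P+2$ layers that apply $T(2\,\cdot)$ turn $x_j/X$ and $T(nx_j/X)$ into $T(x_j)$ and $T(nx_j)$. Then $\lfloor L/2\rfloor$ layers that apply $T(w\,\cdot)$ turn the latter into $T(N_0x_j)$. These layers have width at most $Cqw$.

\medskip\noindent\emph{Local pooling.}
Suppose that $z$ and all $x_j$, $t_j=T(x_j)$ and $s_j=T(Nx_j)$ are available on $[0,Y]^q$. Let $\Phi_j$ be the function $\Phi_1$ of Lemma~\ref{lem:compose} with the coordinates shifted cyclically so that $x_j$ comes first. Two layers of width at most $Cq$ produce channels that, on $[0,Y]^q$ and up to fixed additive constants, equal
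\[
z,\qquad x_j,\qquad t_j+x_j,\qquad\Phi_j+N^qx_j .
\]
On $[0,Y-2]^q$, pooling turns them into
\[
z,\qquad x_j+2,\qquad t_j+x_j+2,\qquad T(N^qx_j)+N^q(x_j+2).
\]
So the assumption holds again with $N^q$ and $Y-2$ in place of $N$ and $Y$.

We repeat this $P-1$ times and arrive at $N^q=N_*$ and $Y=X-2(P-1)\ge2P+3$. The pooled mask $\widetilde\chi$ takes values in $[0,1]$, equals one on $[2P+1,2P+2]^q$, and vanishes outside $[2,2P+3]^q\subset[0,Y]^q$.

\medskip\noindent\emph{Global pooling.}
Two more layers compute a single channel that on $[0,Y]^q$ equals
\[
\sigma\big(\Phi_1-N_*|t_1-z|-M(1-\widetilde\chi)\big).
\]
At all other points of $G$ the mask is zero, so the channel vanishes there if $M$ is large enough. On $[0,Y]^q$, Lemma~\ref{lem:compose} and \eqref{eq:saw} give
\[
\Phi_1-N_*|t_1-z|\le T(N_*t_1)-N_*|t_1-z|\le T(N_*z).
\]
Equality holds if $t_1=z$ and $t_{j+1}=s_j$ for all $j<q$. Since $T$ maps $[2P+1,2P+2]$ onto $[0,1]$, this happens at a point where $\widetilde\chi=1$. The global maximum is therefore $T(N_*z)=T(2^i\vartheta_{ab})$, which proves \eqref{eq:goal}.

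\medskip\noindent\emph{Size of the network.}
There are $P$ pooling layers and $3+(P+2)+\lfloor L/2\rfloor+2P\le L$ convolutional layers. The number of parameters is at most $C(J+q)^2+CL(qw)^2$. For a small universal constant $c_1$, choose
\[
J=\big\lfloor c_1\sqrt W\big\rfloor,\qquad w=\Big\lfloor c_1\sqrt{W/(q^2L)}\Big\rfloor,\qquad n=\big\lfloor c_1r/q^2\big\rfloor .
\]
If $C_0$ is large enough, the network has at most $W$ parameters and the signals lie in $\mathcal X_r$. Moreover $J^2\ge cW$, $\log w\ge\frac14\log(W/(q^2L))$ and $\log n\ge\frac12\log(r/q^2)$. The number of shattered signals is thus
\[
J^2K\ge J^2q^P\big(\lfloor L/2\rfloor\log w+\log n\big)\ge c\,q^PW\Big(L\log\frac W{q^2L}+\log\frac r{q^2}\Big).\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem[Agarwal et~al.(1996)]{ass}
Agarwal, P.~K., Schwarzkopf, O., and Sharir, M. (1996). The overlay of lower envelopes and its applications. \emph{Discrete Comput. Geom.}, 15.

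\bibitem[Bartlett et~al.(2019)]{bhlm}
Bartlett, P.~L., Harvey, N., Liaw, C., and Mehrabian, A. (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{J. Mach. Learn. Res.}, 20(63).

\bibitem[Bartlett et~al.(1998)]{bmm}
Bartlett, P.~L., Maiorov, V., and Meir, R. (1998). Almost linear VC-dimension bounds for piecewise polynomial networks. \emph{Neural Comput.}, 10.

\bibitem[Bekkers(2020)]{bekkers}
Bekkers, E.~J. (2020). B-spline CNNs on Lie groups. In \emph{ICLR}.

\bibitem[Bietti et~al.(2021)]{bietti}
Bietti, A., Venturi, L., and Bruna, J. (2021). On the sample complexity of learning under geometric stability. In \emph{NeurIPS}.

\bibitem[Br\"ocker and tom Dieck(1985)]{btd}
Br\"ocker, T. and tom Dieck, T. (1985). \emph{Representations of Compact Lie Groups}. Springer.

\bibitem[Brown and Davenport(2007)]{bd}
Brown, C.~W. and Davenport, J.~H. (2007). The complexity of quantifier elimination and cylindrical algebraic decomposition. In \emph{ISSAC}.

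\bibitem[Cohen et~al.(2018)]{spherical}
Cohen, T.~S., Geiger, M., K\"ohler, J., and Welling, M. (2018). Spherical CNNs. In \emph{ICLR}.

\bibitem[Cohen and Welling(2016)]{cw16}
Cohen, T.~S. and Welling, M. (2016). Group equivariant convolutional networks. In \emph{ICML}.

\bibitem[Comte et~al.(2000)]{clr}
Comte, G., Lion, J.-M., and Rolin, J.-P. (2000). Nature log-analytique du volume des sous-analytiques. \emph{Illinois J. Math.}, 44.

\bibitem[Edelsbrunner(1989)]{edels}
Edelsbrunner, H. (1989). The upper envelope of piecewise linear functions: tight bounds on the number of faces. \emph{Discrete Comput. Geom.}, 4.

\bibitem[Edelsbrunner et~al.(1993)]{ess}
Edelsbrunner, H., Seidel, R., and Sharir, M. (1993). On the zone theorem for hyperplane arrangements. \emph{SIAM J. Comput.}, 22.

\bibitem[Elesedy(2022)]{elesedy}
Elesedy, B. (2022). Group symmetry in PAC learning. In \emph{ICLR Workshop on Geometrical and Topological Representation Learning}.

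\bibitem[Finzi et~al.(2020)]{finzi}
Finzi, M., Stanton, S., Izmailov, P., and Wilson, A.~G. (2020). Generalizing convolutional neural networks for equivariance to Lie groups on arbitrary continuous data. In \emph{ICML}.

\bibitem[Goldberg and Jerrum(1995)]{gj}
Goldberg, P.~W. and Jerrum, M.~R. (1995). Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Mach. Learn.}, 18.

\bibitem[Kleitman and Winston(1982)]{kw}
Kleitman, D.~J. and Winston, K.~J. (1982). On the number of graphs without 4-cycles. \emph{Discrete Math.}, 41.

\bibitem[Kohler et~al.(2020)]{kkw}
Kohler, M., Krzy\.zak, A., and Walter, B. (2020). On the rate of convergence of image classifiers based on convolutional neural networks. arXiv:2003.01526.

\bibitem[Koltun and Sharir(2003)]{ks}
Koltun, V. and Sharir, M. (2003). The partition technique for overlays of envelopes. \emph{SIAM J. Comput.}, 32.

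\bibitem[Kratsios et~al.(2026)]{kratsios}
Kratsios, A., Cousins, G., S\'aez de Oc\'ariz Borde, H., Kim, B.~J., and Brugiapaglia, S. (2026). Every feedforward neural network definable in an o-minimal structure has finite sample complexity. arXiv:2605.07097.

\bibitem[Laskowski(1992)]{laskowski}
Laskowski, M.~C. (1992). Vapnik--Chervonenkis classes of definable sets. \emph{J. London Math. Soc.}, 45.

\bibitem[Macintyre and Sontag(1993)]{ms}
Macintyre, A. and Sontag, E.~D. (1993). Finiteness results for sigmoidal ``neural'' networks. In \emph{STOC}.

\bibitem[Pach and Sharir(1989)]{pachsharir}
Pach, J. and Sharir, M. (1989). The upper envelope of piecewise linear functions and the boundary of a region enclosed by convex plates: combinatorial analysis. \emph{Discrete Comput. Geom.}, 4.

\bibitem[Petersen and Sepliarskaia(2024)]{ps}
Petersen, P.~C. and Sepliarskaia, A. (2024). VC dimensions of group convolutional neural networks. \emph{Neural Networks}, 169. arXiv:2212.09507.

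\bibitem[Seidel(1995)]{seidel}
Seidel, R. (1995). The upper bound theorem for polytopes: an easy proof of its asymptotic version. \emph{Comput. Geom.}, 5.

\bibitem[Sepliarskaia et~al.(2024)]{sls}
Sepliarskaia, A., Langer, S., and Schmidt-Hieber, J. (2024). On the VC dimension of deep group convolutional neural networks. arXiv:2410.15800.

\bibitem[Smets et~al.(2023)]{smets}
Smets, B.~M.~N., Portegies, J., Bekkers, E.~J., and Duits, R. (2023). PDE-based group equivariant convolutional neural networks. \emph{J. Math. Imaging Vision}, 65.

\bibitem[van den Dries et~al.(1994)]{dmm}
van den Dries, L., Macintyre, A., and Marker, D. (1994). The elementary theory of restricted analytic fields with exponentiation. \emph{Ann. of Math.}, 140.

\bibitem[Walter(2021)]{walter}
Walter, B. (2021). Analysis of convolutional neural network image classifiers in a hierarchical max-pooling model with additional local pooling. arXiv:2106.05233.

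\bibitem[Warren(1968)]{warren}
Warren, H.~E. (1968). Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.}, 133.

\bibitem[Weiler and Cesa(2019)]{wc19}
Weiler, M. and Cesa, G. (2019). General $E(2)$-equivariant steerable CNNs. In \emph{NeurIPS}.

\bibitem[Yang et~al.(2026)]{ysl}
Yang, C., Srebro, N., and Li, Z. (2026). Tight sample complexity of transformers. arXiv:2606.09731.

\end{thebibliography}
\end{document}
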